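\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\renewcommand{\theta}{\vartheta}
\newcommand{\K}{\mathbf{K}}

\title{The Limits of Simple Axioms for Local Lemmon--Scott Properties}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A local property of frames can be named by a constant that is true at exactly the worlds having the property. Balbiani, van der Hoek and Kuijer axiomatized seven such properties, each with one elimination axiom and at most one trivial introduction axiom, and expected their method to generalize.

We determine exactly how far it does for one agent and one property given by a Lemmon--Scott schema $\lozenge^k\square^l\psi\rightarrow\square^m\lozenge^n\psi$. By symmetry, assume that $l>n$, or that $l=n$ and $k\leq m$. The two axioms are incomplete precisely when $n=0$ and either (i) $k=m=0$ and $l\geq 2$, or (ii) $k\geq 1$, $m\geq 2$ and $l\leq\max(k,m)$. In case (ii), if also $l>k$ or $l\geq m$, then no axiomatization using only the standard rules is finite, or even has a bounded number of atoms per axiom. This already happens for $\lozenge\square\square\psi\rightarrow\square\square\psi$.
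\end{abstract}

\section{Introduction}
Assumptions about knowledge, time or necessity are usually built into a modal logic by adding an axiom schema. Many familiar ones, such as truthfulness and positive and negative introspection, are instances of the Lemmon--Scott schema
\[\lozenge^k\square^l\psi\rightarrow\square^m\lozenge^n\psi.\]
Each instance corresponds to a first order property $\Theta$ of worlds. As long as $\Theta$ is required everywhere, the exponents make no difference to the question of completeness: the schema always axiomatizes the resulting class of frames \cite{LS}.

We may instead want to say that $\Theta$ holds in some worlds and fails in others. Van Ditmarsch, van der Hoek and Kooi \cite{DHK} do so with a constant $\theta$, interpreted on \emph{harmonious} models, in which $\theta$ is true exactly where $\Theta$ holds. Under a persistence condition, they obtain complete systems by means of an inference rule with fresh atoms.

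Balbiani, van der Hoek and Kuijer \cite{BHK} showed that for seven properties this rule is not needed. It is enough to state that $\theta$ implies the schema, and that $\theta$ is true where $\Theta$ holds vacuously. We call this the \emph{simple system}. Six of their seven properties are single-agent Lemmon--Scott properties. They trace the success of the method to \emph{anti-preservation}: outside the vacuous cases, $\Theta$ can be destroyed by passing to a bisimilar model. Their main open problem is to generalize the method.

Here, we find its exact limit among the single-agent Lemmon--Scott properties. The simple system is strongly complete outside two explicit families of exponents (Theorem~\ref{thm:class}). The properties in these two families are anti-preserved too. Yet for them no set of axioms $\theta\rightarrow\psi$ and $\psi\rightarrow\theta$, with $\theta$ absent from $\psi$, is sound and complete. For an infinite part of the second family we prove a stronger lower bound: if only the standard rules are allowed, then axioms with arbitrarily many atoms are needed, whatever their shape (Theorem~\ref{thm:lower}). To give an example, take $\lozenge\square^l\psi\rightarrow\square\square\psi$. For every $l\geq3$ two axioms suffice, while for $l=2$ no finite number does.

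The closest lower bounds that we know of are those of Hughes \cite{Hughes}, for frames in which every world sees a reflexive world, and the generalizations in \cite{BSS,Kikot}. In Hughes' example, and in Kikot's dichotomy, finite axiomatizability fails because of a condition that is not modally definable. Our properties are each defined by a Sahlqvist formula in one atom, and the difficulty comes from requiring them to \emph{fail} wherever $\theta$ is false. The device of merging worlds that a few atoms cannot tell apart is a standard one; see, e.g., \cite{MSS}. For the positive results we use the nice models of \cite{BHK} and the usual step-by-step method \cite{BRV}.

Section~\ref{sec:prelim} fixes the definitions. Section~\ref{sec:pure} adapts the approach of \cite{BHK} to arbitrary exponents. In Section~\ref{sec:case} we prove the lower bound, and in Section~\ref{sec:general} we complete the classification.

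\section{Preliminaries}
\label{sec:prelim}
\subsection{Modal logic}
Formulas are built from countably many atoms and a constant $\theta$, using the Boolean connectives and one operator $\square$ with dual $\lozenge$.

\begin{definition}
A \emph{frame} is a triple $F=(W,R,\Delta)$ with $R\subseteq W\times W$ and $\Delta\subseteq W$. The worlds in $\Delta$ are \emph{marked}. A \emph{model} is a frame with a valuation of the atoms. The constant $\theta$ is true at the marked worlds, and the other truth conditions are the usual ones.
\end{definition}

We say that $v$ \emph{sees} $v'$ if $vRv'$. A \emph{$j$-walk} is a sequence $v_0Rv_1R\cdots Rv_j$, possibly with repetitions, and its \emph{inner} worlds are $v_1,\ldots,v_{j-1}$. If there is such a walk we write $v_0R^jv_j$ or $v_j\in R^j(v_0)$. In particular, $R^0$ is the identity.

For a set $\Sigma$ of formulas, $\K+\Sigma$ is the basic modal system, with modus ponens and necessitation, extended by all substitution instances of $\Sigma$. Substitution replaces atoms and leaves $\theta$ fixed. A frame that validates $\Sigma$ validates every theorem of $\K+\Sigma$.

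\begin{definition}
A frame $(W',R',\Delta')$ is a \emph{cover} of $(W,R,\Delta)$ if there is a surjection $f:W'\rightarrow W$ such that $\Delta'=f^{-1}(\Delta)$ and $f(R'(v))=R(f(v))$ for all $v\in W'$.
\end{definition}

If we pull a valuation back along $f$, then $f$ becomes a bisimulation. So every set of formulas that is satisfiable on a frame is satisfiable on each of its covers.

\subsection{Local properties}
Fix natural numbers $k,l,m,n$. The property locally defined by the Lemmon--Scott schema is
\[\Theta(w):\qquad R^l(x)\cap R^n(y)\neq\emptyset\quad\text{for all }x\in R^k(w)\text{ and }y\in R^m(w).\]
Exchanging $(k,l)$ with $(m,n)$ does not change $\Theta$. We therefore assume throughout that
\begin{equation}\label{eq:normal}
l>n,\qquad\text{or}\qquad l=n\text{ and }k\leq m.
\end{equation}
If $n=0$, then $\Theta(w)$ says that $xR^ly$ for all $x\in R^k(w)$ and $y\in R^m(w)$. The six single-agent properties of \cite{BHK} all have $n=0$. Their values of $(k,l,m)$ are $(0,1,0)$ for reflexivity, $(0,1,2)$ for transitivity, $(1,1,0)$ for symmetry, $(1,1,1)$ for Euclidicity, $(0,2,1)$ for density and $(1,0,1)$ for functionality.

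\begin{definition}
A frame or model is \emph{harmonious} if its marked worlds are exactly those satisfying $\Theta$. We write $L$ for the set of formulas valid on all harmonious frames. A set $\Sigma$ \emph{axiomatizes} $L$ if $L$ is the set of theorems of $\K+\Sigma$.
\end{definition}

We call the exponents \emph{degenerate} if $k=0$ and $l=m+n$. In that case $R^n(y)\subseteq R^l(w)$ for all $y\in R^m(w)$, so $\Theta$ is equivalent to the modal formula $\square^m\lozenge^n\top$. Let $\tau$ be this formula in the degenerate case, and let $\tau=\square^{\max(k,m)}\bot$ otherwise. In both cases $\tau$ implies $\Theta$.

\section{Axiomatizations using pure axioms}
\label{sec:pure}
The \emph{simple system} extends $\K$ with the following two axioms, which are sound for harmonious models.
\begin{center}\begin{tabular}{ll}
E$\theta$ & $\theta\rightarrow(\lozenge^k\square^lp\rightarrow\square^m\lozenge^np)$\\
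TI$\theta$ & $\tau\rightarrow\theta$
\end{tabular}\end{center}
Our negative results will not depend on this particular choice of elimination and introduction axioms.

\begin{definition}
A formula is \emph{pure} if it has the form $\theta\rightarrow\psi$ or $\psi\rightarrow\theta$, where $\theta$ does not occur in $\psi$. (Atoms may occur in $\psi$.) Following \cite{BHK}, a frame or model is \emph{nice} if every world satisfying $\tau$ is marked and every marked world satisfies $\Theta$.
\end{definition}

In the degenerate case, nice and harmonious frames coincide.

\begin{lemma}\label{lem:pure}
Every pure formula in $L$ is valid on every nice frame.
\end{lemma}
\begin{proof}
We may assume that the exponents are not degenerate. Let $w$ be a world of a nice model, and let $\psi$ not contain $\theta$.

Suppose that $\theta\rightarrow\psi$ is in $L$ and $w$ is marked. If we change the marking to the harmonious one, $w$ stays marked and the value of $\psi$ is unaffected. So $\psi$ holds at $w$.

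Suppose that $\psi\rightarrow\theta$ is in $L$, and that $w$ satisfies $\psi$ but is unmarked. Then $\tau$ is false at $w$. Unravel the model from $w$ into a tree, taking two copies of every child, and mark the tree harmoniously. Its root satisfies $\psi$, and hence $\Theta$, and there are nodes at depths $k$ and $m$. If $k,m\geq1$, we can choose these nodes below different children of the root, which contradicts $\Theta$. So $k=0$ or $m=0$. Comparing depths in $\Theta$ gives $k+l=m+n$. As $l\geq n$, in both cases $k=0$ and $l=m+n$, a contradiction.
\end{proof}

The tree in this proof also shows that every non-degenerate Lemmon--Scott property is anti-preserved in the sense of \cite{BHK}.

\begin{lemma}\label{lem:canon}
The canonical model of the simple system is nice.
\end{lemma}
\begin{proof}
This is the argument of \cite{LS}, applied at one world. Recall that in the canonical model $vR^jv'$ iff $\{\psi\mid\square^j\psi\in v\}\subseteq v'$. Worlds satisfying $\tau$ are marked by TI$\theta$. Suppose that $\theta\in w$, $wR^kx$ and $wR^my$. If $\{\psi\mid\square^l\psi\in x\}\cup\{\psi\mid\square^n\psi\in y\}$ were inconsistent, there would be a $\psi$ with $\square^l\psi\in x$ and $\square^n\neg\psi\in y$, contradicting E$\theta$ at $w$. Any maximal consistent extension of this set lies in $R^l(x)\cap R^n(y)$.
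\end{proof}

So if every nice frame has a harmonious cover, the simple system is strongly complete. If some nice frame refutes a formula of $L$, no set of pure formulas axiomatizes $L$. We build covers as follows.

\begin{definition}
Let the exponents be non-degenerate with $l\geq1$, and let $F=(W,R,\Delta)$ be nice. We construct a graph with edge relation $E$. Each node $v$ has a label $f(v)\in W$, and $vEv'$ will imply $f(v)Rf(v')$. A node is marked if its label is.

Start with one node for each world and no edges. In each of $\omega$ rounds, well-order the following tasks, as determined by the graph at the start of the round, and carry them out one at a time, taking unions at limits.
\begin{description}
\item[Child] For a node $v$ and a world $v'\in R(f(v))$, give $v$ a new successor labelled $v'$.
\item[Witness] For an unmarked node $w$ that has no witnesses yet, attach two paths starting in $w$, of lengths $k$ and $m$. All their nodes other than $w$ are new and distinct. Their ends $x$ and $y$ are the \emph{witnesses} of $w$. Suitable labels exist because $\tau$ is false at $f(w)$.
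\item[Repair] For a marked node $u$ and nodes $x'\in E^k(u)$ and $y'\in E^m(u)$, do the following. If $n=0$, add an \emph{ear}: a path of length $l$ from $x'$ to $y'$ with new inner nodes. If $n\geq1$, add a \emph{cap}: a new node, its \emph{apex}, and two paths to it with new and distinct inner nodes, its \emph{arms}. One arm has length $l$ and starts in $x'$, and the other has length $n$ and starts in $y'$. Suitable labels exist because $\Theta(f(u))$ holds.
\end{description}
The resulting frame is a \emph{completion} of $F$.
\end{definition}

The child steps make every completion a cover of $F$, and the repair steps make its marked nodes satisfy $\Theta$. It is therefore harmonious provided that the witnesses of each unmarked node refute $\Theta$.

For $n=0$ we will use the following observation. Child and witness steps create no new walks ending in old nodes. After an ear is added, every new walk between old nodes contains the whole ear. Hence
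\begin{equation}\label{eq:ear}
\text{the only new walk of length at most $l$ between old nodes is the ear itself.}
\end{equation}

\begin{lemma}\label{lem:ear}
Let $n=0$, and let $w$ be an unmarked node of a completion, with witnesses $x,y$. Then $\Theta(w)$ fails, provided that
\begin{itemize}
\item[(A)] there is no $l$-walk from $x$ to $y$ directly after the witness step for $w$, and
\item[(B)] no marked node $u$ of the completion satisfies both $uE^kx$ and $uE^my$.
\end{itemize}
Condition (A) always holds if $k\geq1$.
\end{lemma}
\begin{proof}
By (A) and \eqref{eq:ear}, the first $l$-walk from $x$ to $y$ would have to be an ear. By (B), no such ear is added. If $k\geq1$, then $x$ has no successors directly after the witness step, which gives (A).
\end{proof}

\section{Case study: properties with no finite axiomatization}
\label{sec:case}
Throughout this section we assume that
\begin{equation}\label{eq:band}
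n=0,\quad k\geq1,\quad m\geq2,\quad\text{and}\quad(k<l\leq m\ \text{ or }\ m\leq l\leq k).
\end{equation}
In particular $l\geq2$, so ears have inner nodes. The smallest instance is $\lozenge\square\square\psi\rightarrow\square\square\psi$.

The idea is that everything depends on whether those inner nodes are marked. If they can be kept unmarked, the witnesses survive. If they must be marked, they demand further ears, which eventually connect the witnesses. We construct frames of the second kind that turn into frames of the first kind when a few worlds are merged.

\begin{definition}
A \emph{shelter} in a frame is a non-empty set $Y$ of unmarked worlds such that, from every world to every member of $Y$, there is an $l$-walk whose inner worlds are in $Y$.
\end{definition}

\begin{lemma}\label{lem:shelter}
Every nice frame with a shelter has a harmonious cover.
\end{lemma}
\begin{proof}
Let $Y$ be a shelter. Every world has a successor in $Y$. So we can build a completion in which all new nodes of witness steps are labelled in $Y$, and in which every ear whose end is labelled in $Y$ has its inner nodes labelled in $Y$. Let $w$ be an unmarked node with witnesses $x,y$. We verify condition (B).

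We claim that if $v$ is the node $j$ steps from $w$ on one of its two witness paths, and $j<l$, then every $j$-walk ending in $v$ starts in an unmarked node. Trace such a walk backwards. After its creation, a node receives no incoming edges other than last edges of ears. So the walk either follows the witness path back to $w$, or leaves it through an ear whose end is labelled in $Y$. From then on, it can only continue along the current ear or enter an ear ending in the current node. In fewer than $l$ steps it cannot reach the start of any of these ears. It therefore stays among inner nodes labelled in $Y$, which proves the claim.

If $k<l$, the claim for $v=x$ gives (B). Otherwise $m\leq l$, and the claim applies to the node $y^-$ preceding $y$ on its witness path. As long as no ear ends in $y$, every $m$-walk to $y$ has $y^-$ as its penultimate node, and so starts in an unmarked node. Hence a first ear ending in $y$ is never added, and (B) holds.
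\end{proof}

\begin{definition}
For $N\geq2$, the frame $F_N$ has the following worlds. The \emph{far} worlds are a world $o$ and the members of disjoint layers $Q_1,\ldots,Q_{l-1}$, each of size $N$. Let $Q$ be the union of the layers. The \emph{near} worlds are a chain $a_1,\ldots,a_{l-1}$ and, for each $q\in Q$, a world $z_q$ and a chain $b_{q,1},\ldots,b_{q,l-1}$. The edges are as follows.
\begin{itemize}
\item The world $o$ sees all of $Q_1$. For $j<l-1$, each member of $Q_j$ sees all of $Q_{j+1}$. Each member of $Q_{l-1}$ sees every world.
\item Each world of a chain sees the next one. Furthermore, $a_{l-1}$ sees every far world, and $b_{q,l-1}$ sees $q$.
\item Every near world sees $a_1$, every $z_q$ and every $b_{q,1}$, except that for each $q$ the edge from $z_q$ to $b_{q,1}$ is omitted.
\end{itemize}
The marked worlds are the $a_j$ and the $z_q$.
\end{definition}

\begin{lemma}\label{lem:FN}
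In $F_N$ the relation $R^l$ is universal, so $F_N$ is nice. For each $q\in Q$, the only $l$-walk from $z_q$ to $q$ is $z_q,a_1,\ldots,a_{l-1},q$.
\end{lemma}
\begin{proof}
From a far world we can spend $l-1$ steps moving through the layers and waiting in $Q_{l-1}$, and then move anywhere. From a near world we reach each far world in $l$ steps along the $a$-chain. We reach $z_q$, or any world of a chain, by first moving to $a_1$ and waiting there as long as necessary. So $\Theta$ holds everywhere and $\tau$ nowhere.

A walk from $z_q$ must traverse an entire chain before it first reaches a far world. If it reaches $q$ in $l$ steps, it consists of $z_q$, one chain and $q$. Only the $a$-chain and the $b_q$-chain lead to $q$, and $z_q$ does not see $b_{q,1}$.
\end{proof}

\begin{lemma}\label{lem:few}
If $\alpha\in L$ contains at most $d$ atoms and $N>2^d$, then $\alpha$ is valid on $F_N$.
\end{lemma}
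\begin{proof}
Fix a valuation. In each layer, choose two worlds that agree on the atoms of $\alpha$, and merge them. Worlds in the same layer are unmarked and have the same successors. So the map onto the quotient frame $G$ is a bisimulation for $\theta$ and the atoms of $\alpha$. In $G$ the relation $R^l$ is still universal, so $G$ is nice.

Let $Y$ consist of the merged worlds, together with the $b_q$-chains of all chosen worlds $q$. We check that $Y$ is a shelter. From a far world, take the walk in Lemma~\ref{lem:FN}, using merged worlds as its inner worlds. Now let $v$ be near and let $q,q'$ be a chosen pair. Then $v$ sees at least one of $b_{q,1}$ and $b_{q',1}$; call it $b$. The chain starting in $b$ gives the required walk to the merged world $\{q,q'\}$. To reach $b_{q,j}$, move to $b$, wait there until $j$ steps remain, and finish with $b_{q,1},\ldots,b_{q,j}$. The same works for $b_{q',j}$.

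By Lemma~\ref{lem:shelter}, $G$ has a harmonious cover. So $\alpha$ is valid on $G$, and true throughout $F_N$ under the given valuation.
\end{proof}

It remains to show that, with enough atoms, we can detect the omitted edges.

\begin{lemma}\label{lem:refute}
For every $N\geq2$, some formula of $L$ is refuted on $F_N$.
\end{lemma}
\begin{proof}
In any frame, let $S$ be the set of edges that start in a marked world. Its diamond is $\blacklozenge\psi=\theta\wedge\lozenge\psi$. Take an atom $p_q$ for each $q\in Q$, let $J=m^2+k$, and put
\begin{align*}
\sigma_q&=\theta\wedge\bigwedge_{j=1}^{l-1}\square^j(\lozenge^{l-j}p_q\rightarrow\theta),
&\rho&=\theta\rightarrow\bigwedge_{q\in Q}\blacklozenge^k\sigma_q,\\
\beta&=\blacklozenge^J\Big(\neg\theta\wedge\bigwedge_{j=1}^{l-1}\square^j\bigvee_{q\in Q}p_q\Big),
&\Gamma&=\{\beta\}\cup\{\square^j\rho\mid j\geq0\}.
\end{align*}
Thus $\sigma_q$ says that the current world is marked and that every $l$-walk from it to a $p_q$-world is an $S$-walk.

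On $F_N$, make $p_q$ true only at $q$. By Lemma~\ref{lem:FN}, $\sigma_q$ holds at $z_q$. All marked worlds see $z_q$, including $z_q$ itself, so $\rho$ holds everywhere. As $J\geq l$, there is an $S$-walk of length $J$ from $z_q$ to $o$. Hence $\Gamma$ holds at $z_q$.

We show that $\Gamma$ has no harmonious model. Harmony is a first order condition, so by compactness the same is then true of a finite subset of $\Gamma$. The negation of its conjunction is the required formula.

Suppose that $\Gamma$ holds at a world $r$ of a harmonious model. All worlds below are reachable from $r$, and so satisfy $\rho$. By $\beta$, there is an unmarked $w$ with $rS^Jw$ such that every member of $T=R(w)\cup\cdots\cup R^{l-1}(w)$ satisfies some $p_q$. Put $\delta=k+l-m$, which may be negative. We use three facts.
\begin{itemize}
\item[(F1)] If $v$ is marked and $vR^kv'$, then $R^{m+j}(v)\subseteq R^{l+j}(v')$ for all $j\geq0$.
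\item[(F2)] If $v$ is marked, $t\in T$ and $vR^mt$, then $vS^{k+l}t$.
\item[(F3)] Let $vS^jw$, let $w,t_1,\ldots,t_h$ be a walk with $1\leq h\leq l-1$, and let $c\geq h$. If $j+1+i\delta\geq m$ for $0\leq i<c$, then $vS^{j+h+c\delta}t_h$.
\end{itemize}
Fact (F1) is immediate from $\Theta(v)$. For (F2), choose $q$ with $p_q$ true at $t$. By $\rho$, there is a $z$ satisfying $\sigma_q$ with $vS^kz$. Now $\Theta(v)$ gives $zR^lt$, and $\sigma_q$ gives $zS^lt$.

For (F3), start with the walk from $v$ through $w$ to $t_1$. Apply (F2) to its last $m$ steps, append $t_2$, apply (F2) again, and so on. After $h$ applications the walk ends in $t_h$, and we make $c-h$ more without appending anything. Before each application the walk has length at least $m$, it ends in $T$, and all its worlds except possibly the last two are marked. Since $m\geq2$, (F2) does apply. Each application yields an $S$-walk and changes the length by $\delta$, which proves (F3).

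Now take any walks $w,x_1,\ldots,x_k=x$ and $w,y_1,\ldots,y_m=y$. We will find a marked $t$ with $tR^kx$ and $tR^my$. Then $xR^ly$ by $\Theta(t)$. As the walks were arbitrary, $\Theta(w)$ follows, contradicting harmony. Note that for each $j\leq J$ there is a $v$ with $vS^jw$.

\medskip\noindent\emph{Case 1: $l<m$.}
Put $e=m-l\geq1$, so that $\delta=k-e$, and take $v$ with $vS^{me}w$. For $0\leq i<m$ we have $me+i\delta=(m-i)e+ik\geq m$. So (F3), with $h=1$ and $c=m$, gives $vS^{mk+1}x_1$. Hence there is a marked $t$ with $vS^{mk}t$ and $tRx_1$, and thus $tR^kx$. Applying (F1) to each of the $m$ blocks of $k$ steps between $v$ and $t$ gives $R^{m+me}(v)\subseteq R^m(t)$. The left side contains $y$.

\medskip\noindent\emph{Case 2: $l=m$.}
Here (F1) shows that $R^m(v)\subseteq R^m(v')$ whenever there is an $S$-walk from $v$ to $v'$ whose length is divisible by $k$. Take $v$ with $vS^{m-1}w$. Then $v$ is marked and $x_1,y_1\in R^m(v)$. By (F2), there is a marked $t'$ with $vS^{m+k-1}t'$ and $t'Ry_1$.

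Choose $i\geq0$ such that $k$ divides $m+k-1+i$. By $\rho$, every marked world has a marked successor, so there is a marked $v'$ with $t'S^iv'$. Then $x_1\in R^m(v)\subseteq R^m(v')$. By (F2) again, there is a marked $t$ with $v'S^{m+k-1}t$ and $tRx_1$, and thus $tR^kx$. Finally, $t'S^{m+k-1+i}t$, so $y\in R^m(t')\subseteq R^m(t)$.

\medskip\noindent\emph{Case 3: $m<l\leq k$.}
Put $s=k+m-l$, so that $m\leq s\leq k$. With $j=k-l$, (F1) becomes:
\begin{equation}\label{eq:zigzag}
\text{if $v$ is marked and $vR^kv'$, then }R^s(v)\subseteq R^k(v').
\end{equation}
Take $v$ with $vS^sw$. Put $c=sl$ and $D=s+c\delta$, a multiple of $s$. As $\delta>0$, we can apply (F3) to $x_1,\ldots,x_{l-m+1}$, and also to $y_1$. Extending the resulting $S$-walks, we obtain walks
\[v=u_0,u_1,\ldots,u_{D+k}=x\qquad\text{and}\qquad v=v_0,v_1,\ldots,v_{D+m}=y,\]
where $u_i$ is marked for $i\leq D+l-m$ and $v_i$ is marked for $i\leq D$.

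We show that $v_iR^ku_{i+k}$ for $i=0,s,2s,\ldots,D$. This is clear for $i=0$. Suppose it holds for some $i\leq D-s$. Since $v_i$ is marked, \eqref{eq:zigzag} gives $u_{i+k}R^kv_{i+s}$. The world $u_{i+k}$ is marked, because $i+k\leq D+l-m$. So \eqref{eq:zigzag} gives $v_{i+s}R^ku_{i+s+k}$. It follows that $t=v_D$ satisfies $tR^kx$ and $tR^my$.
\end{proof}

\begin{theorem}\label{thm:lower}
Let $n=0$, $k\geq1$ and $m\geq2$, and suppose that $k<l\leq m$ or $m\leq l\leq k$. Then every set that axiomatizes $L$ contains formulas with arbitrarily many atoms. In particular, no finite set axiomatizes $L$.
\end{theorem}
\begin{proof}
Let $\Sigma\subseteq L$ consist of formulas with at most $d$ atoms each, and take $N>2^d$. By Lemma~\ref{lem:few}, $F_N$ validates every theorem of $\K+\Sigma$. By Lemma~\ref{lem:refute}, it does not validate $L$.
\end{proof}

\section{Axioms for Lemmon--Scott properties}
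\label{sec:general}
We now return to arbitrary exponents satisfying \eqref{eq:normal}.

\begin{definition}
The exponents are \emph{exceptional} if $n=0$ and one of the following holds:
\begin{itemize}
\item[(X1)] $k=m=0$ and $l\geq2$;
\item[(X2)] $k\geq1$, $m\geq2$ and $l\leq\max(k,m)$.
\end{itemize}
\end{definition}

We first construct harmonious covers for all other exponents. Degenerate exponents are not exceptional, and for them nice frames are already harmonious. So in the next three lemmas we assume that the exponents are not degenerate. The first lemma includes the Church--Rosser property, $\lozenge\square\psi\rightarrow\square\lozenge\psi$.

\begin{lemma}\label{lem:caps}
If $n\geq1$, then every completion of a nice frame is harmonious.
\end{lemma}
\begin{proof}
No ears are added, so each node receives all its incoming edges in the step that creates it. The graph is acyclic, and only an apex can have two predecessors. Let $w$ be unmarked with witnesses $x,y$. Suppose that there are an $l$-walk from $x$ and an $n$-walk from $y$ with a common end. Recall that $l\geq n$.

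Suppose first that the second walk is a final segment of the first, so that $xE^{l-n}y$. The nodes from which $y$ is reachable lie on its witness path or existed before the witness step. This forces $k=0$ and $x=w$. By acyclicity, the only walk from $w$ to $y$ has length $m$. So $l-n=m$, and the exponents are degenerate, contrary to assumption.

Otherwise, when traced backwards, the walks separate at an apex and follow different arms of its cap. Neither walk can start at an inner node of its arm. Indeed, such a starting node was not created by the witness step, so it would be $w$. Both $x$ and $y$ are reachable from $w$, whereas no node of the other arm, apart from the apex, is reachable from an inner node of this arm. So each walk contains a whole arm. The walks have total length $l+n$, and hence they are exactly the arms.

Let $u$ be the marked node for which this cap was added. One possibility is that $uE^kx$ and $uE^my$. Then $u=w$, since the witness path is the only $k$-walk ending in $x$. The other is that $l=n$, $uE^ky$ and $uE^mx$. Then $k\leq m$ by \eqref{eq:normal}, and tracing the witness paths backwards gives $wE^{m-k}u$ and $uE^{m-k}w$. By acyclicity, again $u=w$. This is impossible, as $w$ is unmarked.
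\end{proof}

\begin{lemma}\label{lem:ears}
If $n=0$, $l\geq1$ and the exponents are not exceptional, then every completion of a nice frame is harmonious.
\end{lemma}
\begin{proof}
Let $w$ be unmarked with witnesses $x,y$. We apply Lemma~\ref{lem:ear}.

Condition (A) needs checking only for $k=0$, where $x=w$. If $m\geq1$, every ear runs parallel to an existing walk of positive length, so the graph stays acyclic. Directly after the witness step, the only walk from $w$ to $y$ then has length $m$, and $m\neq l$ by non-degeneracy. If $m=0$, then $l=1$, and loops are added only at marked nodes.

For (B) there are three cases. If $k=0$ or $m=0$, then $uE^kx$ and $uE^my$ together imply $u=w$. If $m=1$, then $w$ remains the only predecessor of $y$, because a first ear ending in $y$ would require $y$ to have a marked predecessor.

In the remaining case, $k,m\geq1$ and $l>\max(k,m)$. We show that from the witness step onwards,
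\begin{equation}\label{eq:inv}
\text{if }0\leq j\leq\min(k,m),\ \ vE^{k-j}x\ \text{ and }\ vE^{m-j}y,\ \text{ then }j=0\text{ and }v=w.
\end{equation}
This holds initially, since the two witness paths share only $w$. Child steps, witness steps and limits preserve it. Suppose that an ear ending in $y'$ is added. As $k,m<l$, observation \eqref{eq:ear} shows that \eqref{eq:inv} remains true for old nodes $v$. Let $v$ be an inner node of the ear, $i\geq1$ steps before $y'$. Walks from $v$ to $x$ and $y$ must first follow the ear to $y'$. So the hypothesis of \eqref{eq:inv} for $v$ would give $y'E^{k-j-i}x$ and $y'E^{m-j-i}y$. This contradicts \eqref{eq:inv} for the old node $y'$, since $j+i>0$. Thus \eqref{eq:inv} holds in the completion, and (B) follows.
\end{proof}

\begin{lemma}\label{lem:equal}
If $l=n=0$ and the exponents are not exceptional, then every nice frame has a harmonious cover.
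\end{lemma}
\begin{proof}
Since $k\leq m$, either $k=m=1$, or $k=0$ and $m\geq1$. The first case is functionality, which was treated in \cite{BHK}: unravel the frame, giving each unmarked node two copies of every child.

In the second case, $\Theta(w)$ says that $R^m(w)\subseteq\{w\}$. Keep one copy of each marked world and two of each unmarked world, and let every copy of $v$ see every copy of $v'$ whenever $vRv'$. This is a cover in which marked nodes satisfy $\Theta$. If $w$ is unmarked, then $R^m(w)\neq\emptyset$. A copy of $w$ reaches all copies of all members of $R^m(w)$ in $m$ steps, and at least one of these is different from itself.
\end{proof}

We turn to the exceptional exponents. Those of type (X2) either satisfy \eqref{eq:band}, or satisfy both $l\leq k$ and $l<m$. In the latter case, one marked world can pass $\Theta$ on to another.

\begin{lemma}\label{lem:low}
If $n=0$, $k\geq1$, $m\geq2$, $l\leq k$ and $l<m$, then some formula of $L$ is refuted on a nice frame.
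\end{lemma}
\begin{proof}
Note that $\Theta(v)$ implies $\Theta(w)$ whenever $R^j(w)\subseteq R^j(v)$ for some $j\leq\min(k,m)$. Let $C_j$ consist of a path $w_0,\ldots,w_j$ and one further world $z$ that is seen by every world, including itself. The formula $\tau$ is false throughout $C_j$.

Suppose that $l\geq1$, and consider
\[\theta\wedge\lozenge^k\theta\rightarrow\square^{m-l}\theta.\]
In a harmonious frame, let $u$ and $v\in R^k(u)$ be marked, and let $w\in R^{m-l}(u)$. Then $R^l(w)\subseteq R^m(u)\subseteq R^l(v)$, so $\Theta(w)$. Hence the formula is in $L$. In $C_{m-l}$, every $m$-walk ends in $z$, and every world has an $l$-walk to $z$. So $\Theta$ holds everywhere and every marking is nice. If only $w_{m-l}$ is unmarked, the formula fails at $w_0$.

Suppose that $l=0$, so that $k\leq m$, and consider
\[\theta\wedge\lozenge^{k-1}(\theta\wedge\lozenge\top)\rightarrow\square^{m-1}\theta.\]
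In a harmonious frame, let $u$ and $v\in R^{k-1}(u)$ be marked, let $vRv'$, and let $w\in R^{m-1}(u)$. Then $\Theta(u)$ gives $R(w)\subseteq\{v'\}\subseteq R(v)$, so $\Theta(w)$. Hence the formula is in $L$. In $C_{k-1}$, all $k$-walks and all $m$-walks end in $z$, so again every marking is nice. If only $z$ is unmarked, the formula fails at $w_0$.
\end{proof}

Type (X1) shows that a logic can be finitely axiomatizable even though pure axioms do not suffice. Recall that $\blacklozenge\psi=\theta\wedge\lozenge\psi$.

\begin{lemma}\label{lem:cycle}
If $k=m=n=0$ and $l\geq2$, then some formula of $L$ is refuted on a nice frame. However, the single formula $\theta\wedge p\rightarrow\blacklozenge^lp$ axiomatizes $L$.
\end{lemma}
\begin{proof}
Here $\Theta(w)$ says that $w$ lies on a closed $l$-walk. Every world on that walk then satisfies $\Theta$ too. So the proposed axiom is in $L$, and so is $\theta\rightarrow\lozenge\theta$. The latter fails on a directed cycle of length $l$ with exactly one marked world, which is a nice frame.

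Consider the canonical model for the proposed axiom. The canonical relation of the normal diamond $\blacklozenge$ is $S$. A marked world $w$ contains $\blacklozenge^l\psi$ for every $\psi\in w$, and hence $wS^lw$. So the canonical frame is nice, and it has a completion in which all nodes of all ears are marked. Each ear is a cycle attached at a single node, so adding it does not put any other old node on a closed walk for the first time. Consequently, no unmarked node lies on a closed walk of positive length. The completion is therefore harmonious, and completeness follows.
\end{proof}

\begin{theorem}\label{thm:class}
For one agent and one Lemmon--Scott property, with exponents normalized as in \eqref{eq:normal}, the following are equivalent.
\begin{enumerate}
\item The simple system is sound and strongly complete for harmonious models.
\item Some set of pure formulas axiomatizes $L$.
\item The exponents are not exceptional.
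\end{enumerate}
\end{theorem}
\begin{proof}
The first statement implies the second, because E$\theta$ and TI$\theta$ are pure. If the exponents are exceptional, then a nice frame refutes a formula of $L$, by Lemmas~\ref{lem:FN}, \ref{lem:refute}, \ref{lem:low} and~\ref{lem:cycle}. By Lemma~\ref{lem:pure}, the second statement then fails. If they are not exceptional, then every nice frame has a harmonious cover, either by degeneracy or by Lemmas~\ref{lem:caps}--\ref{lem:equal}. With Lemma~\ref{lem:canon}, this gives the first statement.
\end{proof}

The following table collects the results.
\begin{center}\small\begin{tabular}{l|l}
Exponents, normalized as in \eqref{eq:normal} & Axiomatization of $L$\\\hline
$n\geq1$ & simple system\\
$n=0$, $k=0$, and ($m\geq1$ or $l\leq1$) & simple system\\
$n=0$, $k\geq1$, and ($m\leq1$ or $l>\max(k,m)$) & simple system\\
$n=0$, $k=m=0$, $l\geq2$ & one axiom, but none by pure formulas\\
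$n=0$, $k\geq1$, $m\geq2$, $l\leq k$, $l<m$ & none by pure formulas\\
$n=0$, $k\geq1$, $m\geq2$, and ($k<l\leq m$ or $m\leq l\leq k$) & none by pure formulas, and none with\\
 & boundedly many atoms per axiom
\end{tabular}\end{center}

\section{Conclusion}
For a single Lemmon--Scott property of a single agent, the method of \cite{BHK} works exactly when the exponents avoid two explicit families. Anti-preservation under bisimulation does not decide the matter. It rules out non-trivial introduction axioms whose premise is free of $\theta$, but it does not prevent the property at some worlds from forcing it at others. For the exponents of Theorem~\ref{thm:lower}, no finite set of axioms describes all the ways in which this happens.

Our lower bound concerns systems with the standard rules, and says nothing against additional rules such as that of \cite{DHK}. For $n=0$, $k\geq1$, $m\geq2$, $l\leq k$ and $l<m$, we have shown that pure axioms do not suffice, but we have not decided whether finitely many axioms of another shape do. This is the only row of the table for which finite axiomatizability is left open.

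\end{document}
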